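# The Conditioning-Proof E-Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** An e-posterior attaches to each decision a data-dependent risk bound that is valid on average over the data. We ask when a frequentist who conditions on an event could report a smaller bound. The largest factor she can gain is exactly the smallest $c$ for which the bound is at most $c$ times some Bayesian posterior risk. Bounds that admit no gain are therefore Bayesian, and we show that they exist in every compact decision problem with continuous loss and continuous, positive likelihood. If such a bound also survives optional stopping, its e-posterior has generalized Savage-Dickey form. For finitely many hypotheses with a rich enough family of posteriors, we find all losses for which this can happen. The Berger-Brown-Wolpert, likelihood ratio and Savage-Dickey e-posteriors emerge as the unique solutions for 0/1, squared and exponential loss. Finally, if one anytime-valid e-posterior must serve all losses on $k$ hypotheses, the best possible factor is $k$, and the uniform Savage-Dickey e-posterior dominates every other one that attains it.

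## 1 Introduction and Overview

A Bayesian can say how good her decision is for the data she actually saw. Given a model $\{P_\theta:\theta\in\Theta\}$, a loss function $L:\Theta\times\mathcal A\to[0,\infty)$ and a prior $W$, she observes $Y=y$, forms the posterior $W\mid y$, and reports the posterior risk $\rho(W\mid y)$, where

$$\rho(\pi):=\inf_{a\in\mathcal A}\mathbf E_{\theta\sim\pi}[L(\theta,a)].\tag{1}$$

In general this report carries no guarantee under a fixed $\theta$. The *e-posterior* of Grünwald (2023) produces decision rules $\delta$ and data-dependent reports $R$ that do carry one:

$$\mathbf E_\theta\left[\frac{L(\theta,\delta(Y))}{R(Y)}\right]\le 1\qquad\text{for all }\theta\in\Theta.\tag{2}$$

Grünwald calls this guarantee *quasi-conditional*, because the report depends on $y$ while the expectation runs over all $y$. He presents several e-posteriors and leaves open how to choose among them. One of them, obtained from the conditional tests of Berger, Brown and Wolpert (1994, henceforth BBW), gives a report that satisfies (2) and is also a Bayesian posterior risk.

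**The Gain from Conditioning.** The term "quasi-conditional" invites a question: could one do better by really conditioning? Sometimes one can, as Kiefer (1977) stressed. When choosing between $N(-1,1)$ and $N(1,1)$ by the sign of $Y$, the constant report $R=\Phi(-1)\approx0.16$ satisfies (2) with equality. Yet given $|Y|>3$, the error probability is about $0.0014$ under both hypotheses.

We call a report *conditioning-proof* if no event allows such an improvement, even for a competitor who may also change the decision rule. This requirement mentions no prior. We will see that it nevertheless produces one, that it can be met in great generality, and that it accounts for the particular e-posteriors that Grünwald considers.

**Formal Definitions.** Unless stated otherwise, we make the following assumptions.

- $\Theta$ is a compact metric space and $\mathcal A$ is a separable metric space.
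- $L$ is continuous, and no action has zero loss at every $\theta$.
- Each $P_\theta$ has a density $p_\theta(y)>0$, continuous in $\theta$, relative to a $\sigma$-finite measure $\mu$ on a standard Borel space $\mathcal Y$.
- $\mu$ is atomless. For discrete data we arrange this by appending an independent uniform variable to $Y$, which changes no likelihood.

An *assessment* is a pair of measurable functions $\delta:\mathcal Y\to\mathcal A$ and $R:\mathcal Y\to(0,\infty]$. It is *valid* if it satisfies (2).

An *e-collection* is a family of statistics $S_\theta\ge0$ with $\mathbf E_\theta[S_\theta]\le1$. Its e-posterior is $1/S_\theta(y)$, and its risk bound is

$$\bar R(y,a):=\sup_\theta L(\theta,a)/S_\theta(y),\qquad 0/0:=0.\tag{3}$$

An *e-posterior minimax* rule minimizes (3) over $a$. Any rule together with its bound (3) is valid. Conversely, as observed by Andrews and Chen (2025), a valid assessment with finite $R$ is recovered from the e-collection

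$$S_\theta(y):=L(\theta,\delta(y))/R(y).\tag{4}$$

We call (4) the e-collection *of* the assessment.

**Definition 1 [Gain].** Let $E\subseteq\mathcal Y$ have $\mu(E)>0$. An assessment is *valid given $E$* if (2) holds with $\mathbf E_\theta[\,\cdot\mid Y\in E]$ in place of $\mathbf E_\theta$. The *gain from conditioning* against a valid assessment $(\delta,R)$ is

$$\Gamma(R):=\sup\{c>0:\ (\delta',R/c)\text{ is valid given }E\text{, for some }E\text{ and }\delta'\}.\tag{5}$$

Taking $E=\mathcal Y$ shows that $\Gamma(R)\ge1$. The assessment is *conditioning-proof* if $\Gamma(R)=1$.

Write $p_W:=\int p_\theta\,dW(\theta)$ and $\ell_W(y,a):=\mathbf E_{\theta\sim W\mid y}[L(\theta,a)]$. An assessment is *Bayesian with prior $W$* if $R(y)=\ell_W(y,\delta(y))=\rho(W\mid y)$ for almost all $y$. For every assessment, event and prior, Fubini's theorem gives

$$\int\mathbf E_\theta\left[\mathbf 1_E\frac{L(\theta,\delta(Y))}{R(Y)}\right]dW(\theta)=\int_E\frac{\ell_W(y,\delta(y))}{R(y)}\,p_W\,d\mu\ \ge\ \int_E\frac{\rho(W\mid y)}{R(y)}\,p_W\,d\mu.\tag{6}$$

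In particular, a Bayesian assessment has $\int\mathbf E_\theta[S_\theta]\,dW=1$. If it is valid, then $\mathbf E_\theta[S_\theta]=1$ for $W$-almost all $\theta$.

**Contents of this Paper.** Section 2 gives an exact formula for $\Gamma$ (Theorem 1) and shows that conditioning-proof assessments exist (Theorem 2). This extends the BBW agreement between Bayesian and frequentist reports, in its quasi-conditional form, to general models and losses. Section 3 adds optional stopping, which forces the Savage-Dickey form (Theorem 3) and severely restricts the loss (Theorem 4). Section 4 finds the best e-posterior when the loss is not known in advance (Theorem 5). Section 5 discusses earlier work. The longer proofs are in the Supplementary Material. We start with some examples.

### 1.1 Examples of Valid Bayesian Assessments

**Example 1 [Three Losses, Three E-Posteriors].** Let $\Theta=\{0,1\}$ and $V=p_1(Y)/p_0(Y)$. Write $(w_0,w_1)$ for the prior, $u=w_1/w_0$ for the prior odds and $(\pi_0,\pi_1)$ for the posterior. For each loss below a degenerate prior has $\rho=0$, so only $0<u<\infty$ is possible.

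(a) *Testing loss.* Let $L(0,1)=c_0>0$, $L(1,0)=c_1>0$ and $L(\theta,\theta)=0$, and let $V$ have a continuous distribution. The Bayes rule takes action 1 when $uV>c_0/c_1$, and (4) becomes $S_\theta=\mathbf 1\{\delta\ne\theta\}/\pi_\theta$. Since $w_0\mathbf E_0[S_0]+w_1\mathbf E_1[S_1]=1$, validity is equivalent to

$$\mathbf E_0\big[(1+uV)\,\mathbf 1\{uV>c_0/c_1\}\big]=1.$$

The left side is continuous in $u$, runs from $0$ to $\infty$, and is strictly increasing where positive. So exactly one prior works, and $S_\theta$ is the BBW e-collection for that prior.

(b) *Squared loss.* Let $L(\theta,a)=(\theta-a)^2$ with $a\in[0,1]$. Then $\rho=\pi_0\pi_1$, $S_0=uV$ and $S_1=1/(uV)$. Validity holds exactly when $u=1$, which gives the likelihood ratio e-collection.

(c) *Exponential loss.* Let $L(0,a)=e^a$ and $L(1,a)=e^{-a}$ with $a\in\mathbb R$. Then $\rho=2\sqrt{\pi_0\pi_1}$ and $S_\theta=1/(2\pi_\theta)$, so $\mathbf E_\theta[S_\theta]=1/(2w_\theta)$. Validity holds exactly for the uniform prior, which gives the Savage-Dickey e-collection $S_\theta=p_W/p_\theta$.

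By Theorem 1 below, each of these is the *only* conditioning-proof assessment for its loss, up to null sets.

**Example 2 [Bounded Normal Mean].** Let $Y\sim N(\theta,1)$ with $|\theta|\le m$, and use squared loss. The uniform prior on $\{-m,m\}$ gives $\delta(y)=m\tanh(my)$ and $R(y)=m^2/\cosh^2(my)$. With $t=\theta/m$ and $b=2m^2$,

$$\mathbf E_\theta[S_\theta]=\tfrac12\Big(e^b\big((1+t^2)\cosh bt-2t\sinh bt\big)-1+t^2\Big).$$

This equals $1$ at $t^2=1$ and $(e^b-1)/2$ at $t=0$. For $b\le3/2$ the coefficients of $t^4,t^6,\dots$ are positive, so it is convex in $t^2$. Hence the posterior variance is a valid risk bound on all of $[-m,m]$ if and only if $m\le\sqrt{(\log3)/2}\approx0.741$. For larger $m$, Theorem 2 shows that another prior does the job.

## 2 Conditioning-Proof Risk Assessment

The definition of $\Gamma$ involves all events and all decision rules. Our first result replaces them by a single prior.

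**Theorem 1 [The Gain Formula].** *For every valid assessment $(\delta,R)$,*

$$\Gamma(R)=\min_W\ \operatorname*{ess\,sup}_y\ \frac{R(y)}{\rho(W\mid y)},\tag{7}$$

*where $R/0:=\infty$. The assessment is conditioning-proof if and only if it is Bayesian. In that case, if $(\delta',R')$ is valid given $E$ and $R'\le R$ on $E$, then $R'=R$ almost everywhere on $E$.*

**Proof.** Suppose $(\delta',R/c)$ is valid given $E$, and let $W$ be any prior. By (6),

$$c\int_E\frac{\rho(W\mid y)}{R(y)}\,p_W\,d\mu\le\int_Ep_W\,d\mu.$$

So $R(y)\ge c\,\rho(W\mid y)$ on a set of positive measure. This proves "$\le$" in (7), without using compactness. The reverse inequality and the attainment of the minimum follow from Lemma 1 in Supplement A.

If $\Gamma(R)=1$, then (7) gives a $W$ with $R\le\rho(W\mid\cdot)$ almost everywhere. Validity and (6) yield

$$1\ge\int\frac{\ell_W(y,\delta(y))}{R(y)}\,p_W\,d\mu\ge\int\frac{\rho(W\mid y)}{R(y)}\,p_W\,d\mu\ge1.$$

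All terms are equal, so the assessment is Bayesian. The converse is immediate from (7). For the last claim, (6) gives $\int_E(R/R')\,p_W\,d\mu\le\int_Ep_W\,d\mu$. $\square$

Theorem 1 would say little if valid Bayesian assessments were confined to special cases such as those of Section 1.1. The next result shows that they are not.

**Theorem 2 [Existence].** *If $\mathcal A$ is compact, there are a prior $W$ and a Bayes rule $\delta$ for $W$, possibly randomized among tied Bayes actions, such that $\rho(W\mid y)>0$ almost everywhere and*

$$\mathbf E_\theta\left[\frac{L(\theta,\delta(Y))}{\rho(W\mid Y)}\right]\le1\qquad\text{for all }\theta\in\Theta.$$

*Thus a conditioning-proof assessment exists.*

The proof is in Supplement B. The inequality holds at the given sample size, with constant $1$, also for $\theta$ outside the support of $W$. Nuisance parameters and composite hypotheses are covered, since $L$ may depend on only part of $\theta$.

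The e-collection (4) of a conditioning-proof assessment satisfies $\mathbf E_{\theta\sim W\mid y}[S_\theta(y)]=1$. Integrating $L(\theta,a)\le\bar R(y,a)S_\theta(y)$ therefore gives $\ell_W(y,a)\le\bar R(y,a)$ whenever the bound is finite, with equality at $a=\delta(y)$. So the Bayes rule is also e-posterior minimax, and the two approaches agree on both the action and the report.

**Market Interpretation.** Think of each outcome $y$ as a trader who owns $p_\theta(y)$ units of good $\theta$. Taking action $a$ and reporting $r$ uses up $p_\theta(y)L(\theta,a)/r$ units of that good, and each trader wants a small $r$. Validity says that total demand does not exceed total supply. Validity given $E$ says that the coalition $E$ can manage on its own supply. So the conditioning-proof assessments correspond to the *core* of this market.

A prior is a system of prices. At prices $W$, trader $y$ can afford $(a,r)$ exactly when $\ell_W(y,a)\le r$, so her best purchase is a Bayes action together with its posterior risk. In this language, the equivalence in Theorem 1 and the existence in Theorem 2 are counterparts of the theorems of Aumann (1964, 1966) on markets with a continuum of traders. Our proofs adapt the separation and fixed-point arguments of that theory.

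## 3 Optional Stopping Forces Savage-Dickey

Now let $X_1,X_2,\dots$ be i.i.d. with density $p_\theta$, and write $p_\theta(X^n)$ for the likelihood. A sequence of assessments $(\delta_n,R_n)_{n\ge1}$, each a function of $X^n$, is *anytime-valid* if each $S_{\theta,n}:=L(\theta,\delta_n)/R_n$ is an *e-process*. This means that $\mathbf E_\theta[S_{\theta,\tau}]\le1$ for every bounded stopping time $\tau\ge1$.

We define the gain of such a sequence by applying Definition 1 to $Y=(N,X^N)$, where the sample size $N$ is independent of the data and can take every value $n\ge1$. By Theorem 1, it equals

$$\Gamma=\min_W\ \sup_{n\ge1}\ \operatorname*{ess\,sup}\ \frac{R_n}{\rho(W\mid X^n)},\tag{8}$$

whatever the law of $N$. Since posteriors do not depend on the stopping rule, (8) also bounds the gain under any other stopping rule. So $\Gamma=1$ means that the sequence is conditioning-proof however the experiment is stopped. In that case all $(\delta_n,R_n)$ are Bayesian with one common prior.

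We call the sequence *symmetric* if no $\delta_n$ depends on the order of the observations. For Bayes rules this only restricts how ties are broken.

### 3.1 The Form of the E-Posterior

Grünwald (2023) calls an e-process *generalized Savage-Dickey* if it is a Bayes marginal divided by $p_\theta$, where the prior in the numerator may depend on $\theta$. Under our requirement there are no other candidates.

**Theorem 3 [Savage-Dickey Is Necessary].** *Let $(\delta_n,R_n)$ be symmetric, anytime-valid and conditioning-proof, with prior $W$. Then there is a Markov kernel $K$ on $\Theta$ with stationary distribution $W$ such that, for $W$-almost all $\theta$ and all $n$,*

$$S_{\theta,n}=\frac{\int p_{\theta'}(X^n)\,K(\theta,d\theta')}{p_\theta(X^n)}\quad\text{almost surely.}\tag{9}$$

**Proof.** We may take $R_n=\rho(W\mid X^n)$, so that $S_{\theta,n}$ is a symmetric function of $X^n$. For $W$-almost all $\theta$ we have $\mathbf E_\theta[S_{\theta,n}]=1$ for all $n$. Fix such a $\theta$ and an event $B$ determined by $X^n$. Stopping at $n$ on $B$ and at $n+1$ otherwise gives

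$$\mathbf E_\theta[\mathbf 1_BS_{\theta,n}]\le\mathbf E_\theta[\mathbf 1_BS_{\theta,n+1}].$$

The same holds for the complement of $B$, and the two inequalities add up to $1\le1$. Both are therefore equalities, and $(S_{\theta,n})_n$ is a $P_\theta$-martingale.

Let $\mathbb P$ be the law under which $\vartheta\sim W$ and the data are i.i.d. $P_\vartheta$. Put

$$M_n(d\theta):=S_{\theta,n}\,W(d\theta\mid X^n).$$

This is almost surely a probability measure, because the assessment is Bayesian. For continuous $f$ and $B$ as above,

$$\mathbb E[\mathbf 1_BM_{n+1}(f)]=\int f(\theta)\,\mathbf E_\theta[\mathbf 1_BS_{\theta,n+1}]\,dW(\theta)=\mathbb E[\mathbf 1_BM_n(f)].$$

So $M_n(f)$ is a bounded $\mathbb P$-martingale. Using a countable dense set of $f$, we find that $M_n$ converges weakly, $\mathbb P$-almost surely, to a probability measure $M_\infty$. Where this fails, set $M_\infty:=W$.

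The limit $M_\infty$ is unchanged by finite permutations of the data. The zero-one law of Hewitt and Savage (1955) says that such a function of an i.i.d. sequence is almost surely constant. Hence, under each $P_{\theta'}$, the limit equals its mean $Q(\theta',\cdot)$, and $Q$ is a Markov kernel. It follows that $M_n(f)=\mathbb E[(Qf)(\vartheta)\mid X^n]$.

The measure $W(d\theta')Q(\theta',d\theta)$ has $\theta'$-marginal $W$ and $\theta$-marginal $\mathbb E[M_1]=W$. We can thus write it as $W(d\theta)K(\theta,d\theta')$, where $K$ has stationary distribution $W$. Multiplying the formula for $M_n(f)$ by $p_W(X^n)$ gives

$$\int f(\theta)\,S_{\theta,n}\,p_\theta(X^n)\,dW(\theta)=\int f(\theta)\int p_{\theta'}(X^n)\,K(\theta,d\theta')\,dW(\theta).$$

This holds almost surely for a countable dense set of $f$, and (9) follows by Fubini's theorem. $\square$

**Example 3 [The Two-Point Prior for Normal Location].** For $X_i\sim N(\theta,1)$ with $\theta\in\mathbb R$, Grünwald (2023) uses the e-process

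$$\frac{p_{\theta-h}(X^n)+p_{\theta+h}(X^n)}{2p_\theta(X^n)}=e^{-nh^2/2}\cosh\big(nh(\theta-\hat\theta_n)\big),$$

where $h>0$ and $\hat\theta_n$ is the sample mean. This is (9) with $K$ a random walk with steps $\pm h$. It, too, is conditioning-proof for a natural loss. Take actions $(a,s)$ with $s\ge0$ and

$$L(\theta,(a,s))=e^{-hs}\cosh(s(\theta-a)),$$

so that $2L$ is the Chernoff upper bound on $\mathbf 1\{|\theta-a|\ge h\}$. The assessment $\delta_n=(\hat\theta_n,nh)$, $R_n=e^{-nh^2/2}$ has the e-process above as its e-collection.

Under a posterior $N(b,1/t)$, the expected loss is $e^{-hs+s^2/(2t)}\cosh(s(b-a))$, with minimum $e^{-th^2/2}$. The prior $N(0,1/\lambda)$ therefore gives $R_n/\rho(W\mid X^n)=e^{\lambda h^2/2}$. The inequality "$\le$" in (8) does not need compactness, so letting $\lambda\downarrow0$ proves $\Gamma=1$.

### 3.2 The Form of the Loss

In Example 1, the solutions for squared and exponential loss are e-processes, whereas BBW's is not. We now determine which losses behave in the first way.

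Let $\Theta$ be finite. We say that the model has *dense posteriors* if every nonempty open set of distributions on $\Theta$ contains $W\mid X^n$ with positive probability for some $n$. The condition is the same for all full-support priors $W$, and it is inherited by submodels. It holds, for instance, for normal distributions with a common covariance and affinely independent means. Below, $D$ denotes Kullback-Leibler divergence.

**Theorem 4 [Classification].** *Let $2\le|\Theta|<\infty$, and let $W=(w_\theta)$ have full support.*

1. *Suppose that the model has dense posteriors, and that some symmetric, anytime-valid sequence of assessments is conditioning-proof with prior $W$. Then there are $c>0$ and $0\le\gamma\le1/(1-\min_\theta w_\theta)$ such that, for all strictly positive $\pi$ and almost surely for all $\theta$ and $n$,*

$$\rho(\pi)=c\,e^{-\gamma D(W\|\pi)},\qquad S_{\theta,n}=1-\gamma+\gamma\,\frac{p_W(X^n)}{p_\theta(X^n)}.\tag{10}$$

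2. *Every $\gamma$ in this range occurs, in every model. Let the actions be the strictly positive distributions $q$ on $\Theta$, with loss*

$$L(\theta,q)=e^{-\gamma D(W\|q)}\Big(1-\gamma+\gamma\frac{w_\theta}{q_\theta}\Big).\tag{11}$$

*Then $\delta_n=W\mid X^n$, reported with its posterior risk, is anytime-valid and conditioning-proof, and satisfies (10) with $c=1$.*

The proof is in Supplement C. If $W$ does not have full support, part 1 applies to the submodel on its support, provided that this has at least two points.

For $\gamma\le1$, the e-process in (10) is the *dampened* Savage-Dickey e-process, which Grünwald (2023) introduces to keep the e-posterior bounded. Theorem 4 shows that this formula, continued past $\gamma=1$ up to the stated limit, lists all solutions. For two hypotheses and uniform $W$, $\gamma=1$ corresponds to exponential loss, and $\gamma=2$ to squared loss and the likelihood ratio. For $k$ hypotheses and uniform $W$, the endpoint $\gamma=k/(k-1)$ compares $p_\theta$ with the average of the other $k-1$ likelihoods.

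For 0/1 loss, $\rho(\pi)=1-\max_\theta\pi_\theta$, and for logarithmic loss $\rho$ is the entropy. Neither has the form (10) on any face of the simplex with two or more vertices, and both vanish at the vertices. So with dense posteriors, no symmetric procedure for these losses is both anytime-valid and conditioning-proof. In particular, BBW's test cannot be made anytime-valid without losing this property.

## 4 One E-Posterior for All Losses

So far the e-posterior was chosen with one loss in mind. It remains valid for other losses, but its gain for them may be large. We now ask how small the gain can be made for all losses at once.

Let $\mathcal S=(S_{\theta,n})$ be any collection of e-processes, not necessarily symmetric. For a loss with finitely many actions, the e-posterior minimax rule has report $R_n=\min_a\max_\theta L(\theta,a)/S_{\theta,n}$. Let $G(\mathcal S)$ be the supremum of its gain (8) over all such losses.

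**Theorem 5 [A Minimax E-Posterior].** *Let the model consist of $k$ distinct distributions, and let $U$ be the uniform prior. Then $G(\mathcal S)\ge k$ for every $\mathcal S$. Equality holds for $S^U_{\theta,n}:=p_U(X^n)/p_\theta(X^n)$. Every $\mathcal S$ with $G(\mathcal S)=k$ satisfies $S_{\theta,n}\le S^U_{\theta,n}$ almost surely, for all $\theta$ and $n$.*

**Proof.** With $\pi=U\mid X^n$, the report based on $S^U$ is $\min_a\max_\theta k\pi_\theta L(\theta,a)\le k\rho(\pi)$. By (8), its gain is at most $k$.

Now take any $\mathcal S$ with $G:=G(\mathcal S)<\infty$. For each pair $\{i,j\}$ with $i\ne j$, consider the task of discarding one of these two hypotheses: $\mathcal A=\{i,j\}$ and $L(\theta,a)=\mathbf 1\{\theta=a\}$. By (8) there is a prior $w$, depending on the pair, whose posterior $\pi$ satisfies

$$\frac1{\max(S_{i,n},S_{j,n})}\le G\min(\pi_i,\pi_j)\quad\text{almost surely, for all }n.$$

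In particular $w_i,w_j>0$. Put $u_{ij}:=w_j/w_i$, so that $u_{ij}u_{ji}=1$. Since $1/\pi_i\ge u_{ij}\,p_j(X^n)/p_i(X^n)$,

$$\max(S_{i,n},S_{j,n})\ge\frac{u_{ij}}G\,\frac{p_j(X^n)}{p_i(X^n)}.$$

Under $P_j$ the right side tends to infinity, while $S_{j,n}$ is bounded in probability by Markov's inequality. Therefore

$$P_j\Big(S_{i,n}\,\frac{p_i(X^n)}{p_j(X^n)}\ge\frac{u_{ij}}G\Big)\to1.\tag{12}$$

The same task with the single action $i$ gives $S_{i,n}\ge1/G$. So (12) also holds for $j=i$, with $u_{ii}:=1$.

Let $B_{j,n}$ be the event that $j$ is the unique maximizer of the likelihood. These events are disjoint in $j$, and $P_j(B_{j,n})\to1$. For any event $C$ determined by finitely many observations, a change of measure and (12) give

$$\liminf_n\mathbf E_i[\mathbf 1_CS_{i,n}]\ \ge\ \liminf_n\sum_j\mathbf E_j\Big[\mathbf 1_{C\cap B_{j,n}}S_{i,n}\frac{p_i(X^n)}{p_j(X^n)}\Big]\ \ge\ \frac1G\sum_ju_{ij}P_j(C).\tag{13}$$

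Taking $C$ to be the whole space yields $G\ge\sum_ju_{ij}$. Summing over $i$,

$$kG\ \ge\ k+\sum_{i<j}\big(u_{ij}+u_{ij}^{-1}\big)\ \ge\ k^2.$$

Thus $G\ge k$, and $G=k$ forces $u_{ij}=1$ for all $i,j$.

In that case, let $B$ be an event determined by $X^m$. Stop at $m$ on $B$ and at $n>m$ otherwise. Letting $n\to\infty$ and applying (13) to the complement of $B$, we get

$$\mathbf E_i[\mathbf 1_BS_{i,m}]\le1-\frac1k\sum_jP_j(B^c)=\mathbf E_i[\mathbf 1_BS^U_{i,m}].$$

Since $B$ is arbitrary, $S_{i,m}\le S^U_{i,m}$ almost surely. $\square$

For finite models, Theorem 5 supplies a reference e-collection of the kind that Grünwald (2023) asks for. It also shows that the factor 2 that he finds between the uniform Savage-Dickey bound and the Bayesian one cannot be lowered by any e-process, even if the Bayesian's prior is chosen anew for each loss. The likelihood ratio has gain at most 2 for 0/1 loss, but it has $G=\infty$, because finite $G$ requires $S_{\theta,n}\ge1/G$.

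## 5 Additional Background and Discussion

**Complete Classes and Admissibility.** Andrews and Chen (2025) prove that e-posteriors form an essentially complete class among valid assessments. Koning (2026) and Bai and Ramdas (2026) develop more general links between e-collections and decisions, and Chugg et al. (2025) study admissibility of post-hoc tests. Completeness and admissibility compare procedures that are valid on the whole sample space, and they leave many candidates. For example, (6) with the uniform prior shows that the constant report of Section 1 cannot be lowered on one set of data without being raised on another. Allowing every event $E$ reduces the candidates to Bayesian ones, and in Example 1 to a single one.

**Relevant Subsets.** The idea that good behaviour on all recognizable subsets leads to Bayesian procedures is old; see Buehler (1959), Pierce (1973), Robinson (1979) and Müller and Norets (2016b). There a critic bets on the coverage of a given set estimator. Theorem 1 belongs to this tradition. Our critic may replace the decision rule as well as the report, and (7) gives the exact size of her advantage.

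**Matching Priors.** The BBW equivalence was extended to composite hypotheses with a common group structure by Dass and Berger (2003). Theorem 2 needs no such structure, but its guarantee is (2); we do not claim that the report is an exact conditional risk given some statistic. The use of a fixed point to obtain a prior with frequentist validity is due to Müller and Norets (2016a), who treat credible sets of a fixed level. Duanmu, Roy and Smith (2023) extend their exact result from finite to compact parameter spaces under a continuity condition, which they meet by perturbing the usual credible sets. Theorem 2 concerns data-dependent risk bounds, and it applies to the unperturbed Bayes rule, which may be discontinuous in the prior.

**Martingales and Scoring Rules.** The first step in the proof of Theorem 3 is related to the result of Ramdas et al. (2020) that admissible e-processes for a simple null are martingales. The loss (11) comes from the tangent construction of proper scoring rules (Savage, 1971). We know of no earlier version of Theorems 3–5.

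**Conclusion and Future Work.** Asking that conditioning should not help gives a frequentist criterion for choosing an e-posterior. For a known loss and sample size, it selects a valid Bayesian posterior risk. For an unknown loss and stopping rule on a finite model, it selects the uniform Savage-Dickey e-posterior.

Several questions remain. We have proved uniqueness of the prior in Theorem 2 only in the cases of Example 1, and we have no general algorithm for finding it. Its large-sample limit in smooth models would be a new candidate for a default prior. We have also not treated negative losses, or noncompact parameter spaces beyond Example 3.

## Supplementary Material

### A The Separation Step in Theorem 1

We use Lyapunov's convexity theorem in the following form (Dvoretzky, Wald and Wolfowitz, 1951). Take finitely many finite atomless signed measures on $\mathcal Y$, and weights $\lambda_1,\dots,\lambda_m\ge0$ that sum to one. Then there is a measurable partition $B_1,\dots,B_m$ with $\nu(B_i)=\lambda_i\nu(\mathcal Y)$ for every $i$ and each of the measures $\nu$.

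**Lemma 1.** *If $(\delta,R)$ is valid and $c:=\Gamma(R)<\infty$, then some prior $W$ satisfies $R(y)\le c\,\rho(W\mid y)$ almost everywhere.*

**Proof.** For $a\in\mathcal A$ and an event $E$ on which $R$ is bounded away from zero, put

$$f_{E,a}(\theta):=\int_E\Big(1-\frac{c\,L(\theta,a)}{R(y)}\Big)p_\theta(y)\,d\mu(y).$$

By Scheffé's lemma, $\theta\mapsto p_\theta$ is continuous in $L^1(\mu)$, so $f_{E,a}$ is continuous. We claim that no convex combination $f=\sum_{i=1}^m\lambda_if_{E_i,a_i}$ is strictly positive on $\Theta$.

Suppose instead that $f\ge3\eta$ for some $0<\eta<1$. For a partition $\mathcal B=(B_1,\dots,B_m)$ of $\mathcal Y$, let $g_{\mathcal B}:=\sum_if_{E_i\cap B_i,a_i}$. There is a constant $C$, independent of $\mathcal B$, such that

$$|g_{\mathcal B}(\theta)-g_{\mathcal B}(\theta')|\le C\Big(\|p_\theta-p_{\theta'}\|_1+\max_i|L(\theta,a_i)-L(\theta',a_i)|\Big).$$

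By compactness, there is a finite set $T\subseteq\Theta$ with the following property: for each $\theta$, some $\theta'\in T$ has $|f(\theta)-f(\theta')|\le\eta$ and $|g_{\mathcal B}(\theta)-g_{\mathcal B}(\theta')|\le\eta$ for all $\mathcal B$.

Apply Lyapunov's theorem to the measures $B\mapsto f_{E_i\cap B,a_i}(\theta')$, for $i\le m$ and $\theta'\in T$. It gives a partition with $g_{\mathcal B}=f$ on $T$, and hence $g_{\mathcal B}\ge\eta$ on $\Theta$. Let $E:=\bigcup_i(E_i\cap B_i)$, and let $\delta':=a_i$ on $B_i$. Then $\mu(E)>0$, and for all $\theta$,

$$c\,\mathbf E_\theta\Big[\mathbf 1_E\frac{L(\theta,\delta'(Y))}{R(Y)}\Big]\le P_\theta(E)-\eta\le(1-\eta)P_\theta(E).$$

This implies $\Gamma(R)\ge c/(1-\eta)$, a contradiction. The claim follows.

The convex hull of the functions $f_{E,a}$ is thus disjoint from the open convex cone of strictly positive functions in $C(\Theta)$. The Hahn-Banach and Riesz theorems give a probability measure $W$ with $\int f_{E,a}\,dW\le0$ for all $E$ and $a$ as above. By Fubini's theorem,

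$$\int_E\Big(1-\frac{c\,\ell_W(y,a)}{R(y)}\Big)p_W\,d\mu\le0.$$

So for each $a$ we have $R\le c\,\ell_W(\cdot,a)$ almost everywhere. Since $\ell_W(y,a)$ is continuous in $a$, taking the infimum over a countable dense set of actions completes the proof. $\square$

### B Proof of Theorem 2

We use two standard results.

- *Fan's inequality* (Fan, 1972). Let $\mathcal C$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\phi:\mathcal C^2\to\mathbb R$ be lower semicontinuous in its first argument and concave in its second, with $\phi(W,W)\le1$ for all $W$. Then some $W$ has $\phi(W,V)\le1$ for all $V$.
- *Compactness of randomized rules* (see Balder, 1988). If $\mathcal A$ is compact, every sequence of Markov kernels $\kappa_j(da\mid y)$ has a subsequence that converges to a Markov kernel $\kappa$, in the sense that the integrals $\iint g(y)h(a)\,\kappa_j(da\mid y)\,d\mu(y)$ converge to those of $\kappa$ for all $g\in L^1(\mu)$ and $h\in C(\mathcal A)$.

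**Step 1: a smoothed problem.** Let $a_1,a_2,\dots$ be dense in $\mathcal A$. For $j\ge1$ and a prior $W$, let $\kappa_{j,W}(\cdot\mid y)$ select $a_i$, for $i\le j$, with probability proportional to $\exp(-j\,\ell_W(y,a_i))$. Put

$$L_{j,W}(\theta,y):=\frac1j+\int L(\theta,a)\,\kappa_{j,W}(da\mid y),\qquad r_{j,W}(y):=\mathbf E_{\theta\sim W\mid y}[L_{j,W}(\theta,y)].$$

These exponential weights minimize expected loss minus $1/j$ times entropy, and the entropy is at most $\log j$. Hence

$$\frac1j\le r_{j,W}(y)\le\min_{i\le j}\ell_W(y,a_i)+\frac{1+\log j}j.\tag{14}$$

On the weakly compact, metrizable set of priors, define

$$\phi_j(W,V):=\int\mathbf E_\theta\Big[\frac{L_{j,W}(\theta,Y)}{r_{j,W}(Y)}\Big]dV(\theta).$$

For each $y$ and $a$, the map $W\mapsto\ell_W(y,a)$ is weakly continuous, because $p_\theta(y)$ is continuous and positive. By bounded convergence, $\phi_j$ is continuous in $W$. It is affine in $V$, and $\phi_j(W,W)=1$ by Fubini's theorem. Fan's inequality gives a prior $W_j$ with $\phi_j(W_j,V)\le1$ for all $V$. Write $\kappa_j$ and $r_j$ for the corresponding kernel and report. Taking $V$ to be a point mass yields

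$$\mathbf E_\theta\Big[\frac1{r_j(Y)}\int L(\theta,a)\,\kappa_j(da\mid Y)\Big]\le1\qquad\text{for all }\theta.\tag{15}$$

**Step 2: removing the smoothing.** Pass to a subsequence along which $W_j\to W$ and $\kappa_j\to\kappa$. By (14), $\limsup_jr_j(y)\le\ell_W(y,a_i)$ for each $i$, so $\limsup_jr_j(y)\le\rho(W\mid y)$.

Along the subsequence, put $g_m:=\inf_{j\ge m}1/r_j$. Each $g_m$ is bounded, and $g_m$ increases to a limit $g\ge1/\rho(W\mid\cdot)$. In (15), replace $1/r_j$ by $g_m$, let $j\to\infty$, and then let $m\to\infty$. Monotone convergence gives, with $0\cdot\infty=0$,

$$\mathbf E_\theta\Big[g(Y)\int L(\theta,a)\,\kappa(da\mid Y)\Big]\le1\qquad\text{for all }\theta.\tag{16}$$

Let $V$ be a prior with full support. Since no action has zero loss everywhere, $\ell_V(y,a)>0$ for all $y$ and $a$. Integrating (16) against $V$ therefore shows that $g<\infty$ almost everywhere, so $\rho(W\mid y)>0$ almost everywhere.

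Realize $\kappa$ as a rule $\delta$ by appending an independent uniform variable to $Y$. By (16), the assessment $(\delta,\rho(W\mid\cdot))$ is valid. Then (6) gives

$$\int\frac{\ell_W(y,\delta(y))}{\rho(W\mid y)}\,p_W\,d\mu\le1.$$

The ratio is at least one, so it equals one almost everywhere, and $\delta$ is a Bayes rule. $\square$

### C Proof of Theorem 4

**Part 1.** Let $K$ be the kernel from Theorem 3, and put $A_{\theta j}:=w_\theta K_{\theta j}/w_j$. The matrix $A$ is nonnegative. Its columns sum to one because $W$ is stationary, and $Aw=w$ because $K$ is stochastic. With $\pi=W\mid X^n$, formula (9) reads

$$S_{\theta,n}=(A\pi)_\theta/\pi_\theta.\tag{17}$$

Extend $\rho$ to the open positive orthant by $\rho(v):=\inf_a\sum_\theta v_\theta L(\theta,a)$, and write $|v|:=\sum_\theta v_\theta$. This function is concave and homogeneous, hence continuous. It is nonnegative and positive at some point, hence positive throughout. For strictly positive distributions $\pi$, define $h_\theta(\pi):=\rho(\pi)(A\pi)_\theta/\pi_\theta$.

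By (17) and the density of posteriors, $h(\pi)$ is the loss vector of a Bayes action for a dense set of $\pi$. For these $\pi$, we have $\rho(v)\le v\cdot h(\pi)$ for all $v$, with equality when $v$ is a multiple of $\pi$. By continuity the same holds for all strictly positive $\pi$. Consequently,

$$h\Big(\frac{v'}{|v'|}\Big)\cdot(v'-v)\ \le\ \rho(v')-\rho(v)\ \le\ h\Big(\frac v{|v|}\Big)\cdot(v'-v).$$

Since $h$ is continuous, $\rho$ is differentiable with gradient $h(v/|v|)$. In the coordinates $x_\theta=\log v_\theta$, with $\pi=v/|v|$, this says

$$\frac{\partial\log\rho}{\partial x_\theta}=(A\pi)_\theta.\tag{18}$$

The right side is smooth, so the mixed second derivatives of $\log\rho$ agree. Using $\partial\pi_j/\partial x_i=\pi_j(\mathbf 1\{i=j\}-\pi_i)$, we obtain

$$\pi_i\big(A_{\theta i}-(A\pi)_\theta\big)=\pi_\theta\big(A_{i\theta}-(A\pi)_i\big).$$

This polynomial identity extends to the closed simplex. For distinct $\theta,i,j$, evaluate it at the distribution with mass $1/2$ on each of $i$ and $j$. The result is $A_{\theta i}=A_{\theta j}$. So all off-diagonal entries in row $\theta$ have a common value $\alpha_\theta\ge0$. When $|\Theta|=2$ this is true trivially.

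Put $\gamma:=\sum_\theta\alpha_\theta$. The column sums give $A_{\theta\theta}=1-\gamma+\alpha_\theta$, so

$$(A\pi)_\theta=\alpha_\theta+(1-\gamma)\pi_\theta.$$

From $Aw=w$ we get $\alpha_\theta=\gamma w_\theta$. The condition $A_{\theta\theta}\ge0$ then becomes $\gamma(1-w_\theta)\le1$, which is the stated range. Substituting in (17) gives the formula for $S_{\theta,n}$. Integrating (18) gives

$$\log\rho(v)=\text{const}+\gamma\sum_\theta w_\theta\log v_\theta+(1-\gamma)\log|v|,$$

which on the simplex is the formula for $\rho$.

**Part 2.** Put $\alpha_\theta:=\gamma w_\theta$ and $r(\pi):=e^{-\gamma D(W\|\pi)}$. We first show that $r$ is concave on the open simplex. Its second derivative in a direction $u$ with $\sum_\theta u_\theta=0$ is

$$r(\pi)\Big[\Big(\sum_\theta\alpha_\theta z_\theta\Big)^2-\sum_\theta\alpha_\theta z_\theta^2\Big],\qquad z_\theta:=u_\theta/\pi_\theta.$$

Replacing $u$ by $-u$ if necessary, assume $\sum_\theta\alpha_\theta z_\theta\ge0$. The set $I=\{\theta:z_\theta>0\}$ omits at least one point, so $\sum_I\alpha_\theta\le\gamma(1-\min_\theta w_\theta)\le1$. By the Cauchy-Schwarz inequality,

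$$\Big(\sum_\theta\alpha_\theta z_\theta\Big)^2\le\Big(\sum_I\alpha_\theta z_\theta\Big)^2\le\sum_\theta\alpha_\theta z_\theta^2.$$

This proves concavity.

The loss (11) is strictly positive, because $q_\theta<1$ and $\gamma(1-w_\theta)\le1$. Moreover, $\pi\mapsto\sum_\theta\pi_\theta L(\theta,q)$ is the tangent plane of $r$ at $q$. By concavity, $q=\pi$ is a Bayes action and $\rho(\pi)=r(\pi)$. With $\pi=W\mid X^n$, the e-collection of the Bayesian assessment is

$$S_{\theta,n}=1-\gamma+\gamma\frac{w_\theta}{\pi_\theta}=1-\gamma+\gamma\frac{p_W(X^n)}{p_\theta(X^n)}.$$

This is a nonnegative $P_\theta$-martingale with mean one, so the assessment is anytime-valid. By (8), it is conditioning-proof. $\square$
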